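# Branch-Length Likelihoods of Latent Trees Have a Single Peak at Low Mutation Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The branch lengths of a latent tree are usually fitted by coordinate ascent on a likelihood that is not concave. For discrete states, existing guarantees require a starting point close to the truth and a sample size exponential in the diameter of the tree. We address both limitations for the symmetric $q$-state model on any binary tree whose mutation probabilities are small and of comparable size. The true parameter is the only stationary point of the population likelihood with positive edge correlations. If a minimum branch length is imposed, uniqueness also holds for the empirical likelihood, from a number of samples logarithmic in the number of leaves. With an arbitrarily weak penalty on total tree length, coordinate ascent then converges from every starting point.

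## 1 Introduction

Since the work of Felsenstein (1981), maximum likelihood has been a standard way to fit a tree model to observations at its leaves. For a fixed topology, programs such as PhyML (Guindon and Gascuel, 2003) optimize one branch length at a time. Each such step is a concave problem (Fukami and Tateno, 1989), but the joint problem is not. Steel (1994) and Chor et al. (2000) constructed data sets with several maxima. Simulations suggest that multiple maxima are rare when the data come from the model on the given tree (Rogers and Swofford, 1999), but this observation has been difficult to prove.

For Gaussian latent trees, Dagan et al. (2022) showed that the truth is the only interior stationary point of the population likelihood. They examine one hidden node at a time and reduce the stationarity conditions to quadratic equations. The reduction relies on conditional means being linear, which fails for discrete states.

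The closest results for discrete states are due to Clancy, Lyu and Roch (2025a,b). They study the two-state model with mutation probabilities of order $\delta$, for small $\delta$, and prove that the likelihood is strongly concave in a box of width $O(\delta)$ around the truth. Their empirical version requires $(C/\delta)^{\operatorname{diam}(T)+8}$ samples, and their convergence theorem requires a start within Euclidean distance $O(\delta)$ of the truth. They ask whether a number of samples logarithmic in the number $n$ of leaves suffices, and whether the warm start can be dropped.

Logarithmic sample sizes are known for related tasks. Mossel (2004) and Daskalakis et al. (2011) recover the topology by estimating distances and ancestral states from the leaves inward. Roch and Sly (2017) analyze exact likelihood maximization over trees with discretized branch lengths. These results do not describe the stationary points at which a local method may stop.

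Here we determine those points in the low-mutation regime, for any fixed number of states. We show that:

i) the likelihood has exactly one stationary point with positive edge correlations, and it is the global maximizer (Theorem 8);

ii) with a minimum branch length, coordinate ascent converges from a box whose size does not depend on $\delta$, and from every start once a weak penalty is added (Theorem 9);

iii) in the two-state population limit, coordinate ascent needs no warm start, penalty or minimum length (Theorem 10);

iv) $O(\delta^{-1}\log n)$ samples give the strong concavity conjectured by Clancy, Lyu and Roch (Corollary 12).

Our main tool treats the three branches at a hidden node as three predictors of its state. If two of them are accurate, stationarity forces the model to trust both, whatever the third one reports. Accuracy therefore spreads inward from the leaves at any stationary point.

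## 2 Theory

### 2.1 Problem Setup

Let $T=(V,E)$ be a known tree with $n\ge3$ leaves, whose internal nodes have degree three. Each node has a state in $\mathbb Z_q$. One node receives a uniform state. Along each edge $e$, the state is copied with probability $\theta_e$, the *edge correlation*, and is otherwise redrawn uniformly. This is the Cavender–Farris–Neyman model for $q=2$ and the Jukes–Cantor model for $q=4$.

A configuration $z\in\mathbb Z_q^V$ has probability proportional to its *weight*
$$
\prod_e t_e^{\chi_e(z)},\qquad \chi_{uv}(z)=\mathbf 1\{z_u\ne z_v\},\qquad t_e=\frac{1-\theta_e}{1+(q-1)\theta_e}.
$$
The mutation probability is $p_e=(q-1)(1-\theta_e)/q$, and we write $x_e=\log t_e$. We will often use
$$
t_e\le1-\theta_e\le qt_e,\qquad t_e/2\le p_e\le qt_e .
$$
The true parameter $\theta^*$ is assumed to satisfy
$$
\delta^{1.1}\le\mu\le p_e^*\le\delta\qquad\text{for all }e .
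$$

We draw $m$ independent configurations $\sigma$ from $\theta^*$ and observe only their leaves $\sigma_L$. An edge is *mutated* in a sample if $\chi_e(\sigma)=1$. The increments of $\sigma$ along different edges are independent. We write $\hat{\mathbb E}$ for the average over samples, and the *frequency* of an event is the fraction of samples in which it occurs. The population case $m=\infty$ is allowed throughout.

For $\lambda\in[0,1/2]$, define
$$
\ell(\theta)=\hat{\mathbb E}\log P_\theta(\sigma_L),\qquad \ell_\lambda(\theta)=\ell(\theta)+\lambda\sum_e\log\theta_e .
$$
Branch length is proportional to $-\log\theta_e$. Thus $\lambda=0$ gives maximum likelihood, and $\lambda>0$ adds an exponential prior on the lengths. We maximize over
$$
\Theta_\tau=\{\theta\in(0,1]^E:\ t_e\ge\tau\text{ for all }e,\ \ell(\theta)>-\infty\},
$$
where $\tau$ encodes a minimum branch length.

**Definition.** Let $G_e=\theta_e\,\partial\ell/\partial\theta_e$. A point of $\Theta_\tau$ is *stationary* if $G_e\ge-\lambda$ for all $e$, with equality whenever $t_e>\tau$. It is *nearly stationary* if
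$$
G_e\ge-\tfrac54\lambda\ \text{ for all }e,\qquad G_e\le-\tfrac34\lambda\ \text{ whenever }t_e>\tau. \tag{1}
$$

Every local maximizer is stationary, and every stationary point is nearly stationary.

Fix $q\ge2$, $A\ge2$ and $0<\kappa\le1/(120q)$. One may take $\kappa=1/(120q)$ everywhere except in Corollary 12. All constants, including those in $O(\cdot)$, depend only on $q,A,\kappa$, and never on the tree. We assume $\delta\le\delta_0$ for a sufficiently small constant $\delta_0$. Given a failure probability $\eta$ and a sufficiently large constant $C$, we consider two regimes:

* **(a)** $\delta^A\le\tau\le\delta^2$ and $m\mu\ge C\log(n/\eta)$;
* **(b)** $\tau=0$ and $m\mu\ge C\,(n\log m+\log(1/\eta))$.

Both sample-size conditions are taken to hold when $m=\infty$. Finally, put
$$
t_-=\frac{\mu}{10q},\qquad t_+=\delta^{0.9},\qquad \beta=\delta^{0.94},\qquad B=\{\theta:\ t_-\le t_e\le t_+\text{ for all }e\}.
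$$
Then $t_-\ge\delta^{1.2}>\tau$, and $\theta^*$ lies in the interior of $B$.

### 2.2 Performance of a Branch

Deleting an edge $e=uv$ leaves two *branches*: $T_{u|v}$, rooted at $u$, and $T_{v|u}$, rooted at $v$. Let $M_{u|v}$ be the posterior of $z_u$ under $\theta$, given only the leaves of $T_{u|v}$. The *error* of this branch on a sample is
$$
r_{u|v}=1-M_{u|v}(\sigma_u).
$$

Up to a factor free of $\theta_e$, the likelihood of a sample is
$$
1+\theta_eZ_e,\qquad Z_e=q\sum_iM_{u|v}(i)M_{v|u}(i)-1\ge-1 .
$$
Hence $\ell$ is concave in $\theta_e$, and
$$
G_e=1-\hat{\mathbb E}\frac1{1+\theta_eZ_e}. \tag{2}
$$

Let $\pi_e$ be the posterior mean of $\chi_e(z)$ given all the leaves, and let $F_e=\hat{\mathbb E}\pi_e$. Differentiating the weights gives
$$
\frac{\partial\log P_\theta}{\partial x_e}=\pi_e-p_e,\qquad 
\frac{\partial F_e}{\partial x_f}=\hat{\mathbb E}\operatorname{Cov}(\chi_e,\chi_f),\qquad
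\frac{dx_e}{d\theta_e}=\frac{-q}{(1-\theta_e)(1+(q-1)\theta_e)}, \tag{3}
$$
where the covariance is under the posterior. In particular, for $0<\theta_e<1$,
$$
G_e=\frac{p_e-F_e}{h_e},\qquad h_e=\frac{(1-\theta_e)(1+(q-1)\theta_e)}{q\theta_e}. \tag{4}
$$

We next give a condition on the mutations alone that makes a branch predict well. An edge *touches* a set of nodes if it has an endpoint in the set. At most $9^j$ connected sets of size $j$ contain a given node, because each is traced by a walk of length less than $2j$.

**Definition.** Let $L=\log(1/\delta)/100$. A branch is *clean* in a sample if every connected set $S$ of its internal nodes that contains the root is touched by fewer than $|S|/L$ mutated edges of the branch. A single leaf is always clean. A branch is *accurate* at $\theta$ if its error is at most $\delta^{3/2}$ on every sample in which it is clean.

Clancy, Lyu, Roch and Sly (2025) showed that ancestral reconstruction tolerates inexact parameters. We need a version that holds simultaneously over a wide range of parameters, and we obtain it by the contour argument of Peierls (1936).

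**Lemma 1.** *Let $C_1=18q\exp(200A)$ and $\delta^A\le s\le1/C_1$. Suppose that all edges of a branch have $t_e\le s$, and that those below its top two levels have $t_e\ge\delta^A$. Then its error is at most $C_1s^2$ whenever it is clean. In particular, the branch is accurate if $s=t_+$.*

*Proof.* A leaf has error zero, so assume the root is internal. Since $L\ge2$, a clean branch has no mutation in its top two levels. All its mutated edges therefore have $t_e\ge\delta^A$.

Draw $z$ from the posterior on the branch, and call a node $w$ *wrong* if $z_w\ne\sigma_w$. Suppose that the component of wrong nodes containing the root is $S$, that $|S|=j$, and that $k$ mutated edges touch $S$. Form $z'$ by resetting $z$ to $\sigma$ on $S$.

Among the edges touching $S$, the configuration $z'$ changes state exactly on the mutated ones. The set $S$ has $j+1$ boundary edges in the branch, and $z$ changes state on each of them that is unmutated. The weight of $z$ is therefore at most $s^{j+1-k}\delta^{-Ak}$ times that of $z'$. Since $k<j/L$, this factor is at most $s^{j+1}\exp(200Aj)$.

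For fixed $S$, the reset is at most $q^j$-to-one. Summing over $S$ bounds the error by
$$
s\sum_{j\ge1}\bigl(9q\exp(200A)\,s\bigr)^j\le C_1s^2 .\qquad\blacksquare
$$

### 2.3 Typical Data

Call a connected set $U$ of internal nodes of $T$ *crowded* if at least $\max(2,|U|/10)$ mutated edges touch it. Let $K_u$ be the largest size of a crowded set containing $u$, or zero if there is none.

**Lemma 2.** *In either regime, the following hold with probability at least $1-\eta/2$.*

* **(T1)** *Each edge is mutated with frequency at most $2\delta$. Each branch is unclean with frequency at most $2\delta^{0.95}$.*
* **(T2)** *For each $e$, the event that $e$ is mutated and both its branches are clean has frequency at least $p_e^*/2$.*
* **(T3)** *For each internal node $u$, $\hat{\mathbb E}K_u\le\kappa\mu/6$.*
* **(T4)** *For each $e$, $|F_e(\theta^*)-p_e^*|\le\varepsilon p_e^*$, where $\varepsilon=\sqrt{3\log(40n/\eta)/(m\mu)}$.*

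*Proof.* A set of size $j$ in the definition of cleanliness is touched by $2j$ edges of the branch. A union bound over sets and subsets of their edges shows that a branch is unclean with probability at most
$$
\sum_{j\ge1}9^j4^j\delta^{\lceil j/L\rceil}\le2\sum_{k\ge1}(36^L\delta)^k\le\delta^{0.95}.
$$
By independence, the event in (T2) has probability at least $p_e^*(1-2\delta^{0.95})$. At $\theta^*$, the variable $\pi_e\in[0,1]$ has mean $p_e^*$. Multiplicative Chernoff bounds and a union bound over $O(n)$ events now give (T1), (T2) and (T4).

For (T3), at most $3j$ edges touch a set of size $j$, so
$$
\mathbb E\exp(K_u)-1\le\sum_{j\ge1}\exp(j)\,9^j8^j\delta^{\max(2,j/10)}=O(\delta^2).
$$
By Markov's inequality, (T3) fails at $u$ with probability at most
$$
\exp\bigl(-m\kappa\mu/6+O(m\delta^2)\bigr)\le\exp(-m\kappa\mu/12).
$$
For $m=\infty$, the same estimates give all four claims directly. $\blacksquare$

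We assume (T1)–(T4) from now on. A union of at most ten of the events in (T1) has frequency at most $\beta$.

### 2.4 Three Branches at a Hidden Node

Far from the truth, a branch can be both confident and wrong. The derivative along a single edge is then hard to interpret. The next lemma combines three derivatives so that no assumption on the third branch is needed.

**Lemma 3.** *Let $\theta$ be nearly stationary, and let $u$ be an internal node with edges $f=uu_1$, $g=uu_2$ and $e=uv$. If $T_{u_1|u}$ and $T_{u_2|u}$ are accurate, then $t_f,t_g\le t_+$.*

*Proof.* Write $\langle\cdot\rangle$ for the average over the $q$ states. For $k=1,2$, put $\alpha_k=qM_{u_k|u}$ and $\xi_k=\alpha_k-1$. The three vectors arriving at $u$ are
$$
a=1+\theta_f\xi_1,\qquad b=1+\theta_g\xi_2,\qquad c=1-\theta_e+\theta_eqM_{v|u}.
$$
Each has entries in $[0,q]$ and average one. Up to a factor free of $\theta_e,\theta_f,\theta_g$, the likelihood of a sample is $D=\langle abc\rangle$. Consequently
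$$
G_f=1-\hat{\mathbb E}\frac{\langle bc\rangle}D,\qquad G_g=1-\hat{\mathbb E}\frac{\langle ac\rangle}D,\qquad G_e=1-\hat{\mathbb E}\frac{\langle ab\rangle}D .
$$
Expanding $\langle(a-1)(b-1)(1+c)\rangle$ gives the identity
$$
G_f+G_g-G_e=\theta_f\theta_g\,\hat{\mathbb E}\frac ND,\qquad N=\langle\xi_1\xi_2(1+c)\rangle. \tag{5}
$$
Call a sample *good* if $T_{u_1|u}$ and $T_{u_2|u}$ are clean and $f,g$ are unmutated. Good samples have frequency at least $1-\beta$.

**Claim 1.** We have $1-\max(\theta_f,\theta_g)\le\gamma:=4q^3\beta+q\tau$.

This is immediate if $t_f$ or $t_g$ equals $\tau$. Otherwise (1) makes the left side of (5) nonpositive. Since $\theta_f\theta_g>0$, it follows that $\hat{\mathbb E}[N/D]\le0$.

On a good sample, both $\xi_1$ and $\xi_2$ are at least $3/4$ at the state $\sigma_u$ and at most $-3/4$ elsewhere. Thus $N\ge1$. Also $D\le q^2$, so $N/D\ge q^{-2}$.

On every sample, $\langle\xi_1\xi_2\rangle\ge-1=-\langle c\rangle$. Hence
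$$
N\ge\langle c(\xi_1\xi_2-1)\rangle\ge-\langle c(\alpha_1+\alpha_2)\rangle .
$$
Entrywise, $a\ge\min(1,\alpha_1)\ge\alpha_1/q$ and $b\ge1-\theta_g$. Therefore $\alpha_1\le qab/(1-\theta_g)$, and symmetrically $\alpha_2\le qab/(1-\theta_f)$. Combining the bounds for good and other samples,
$$
0\ge\hat{\mathbb E}\frac ND\ge\frac{1-\beta}{q^2}-\frac{2q\beta}{1-\max(\theta_f,\theta_g)},
$$
which proves the claim. Relabel so that $1-\theta_g\le\gamma$.

**Claim 2.** We have $t_f=O(\beta)$.

We may assume $t_f>\tau$. Then $G_f\le0$, so $p_f\le F_f$ by (4).

On a good sample, $b(i)\le\gamma+q\delta^{3/2}$ for $i\ne\sigma_u$. The posterior probability that $u$ is wrong is therefore
$$
\frac1{qD}\sum_{i\ne\sigma_u}a(i)b(i)c(i)\le(\gamma+q\delta^{3/2})\frac{\langle ac\rangle}D .
$$
Given $z_u=\sigma_u$, the posterior odds of a change on $f$ are $t_fr_{u_1|u}/(1-r_{u_1|u})\le2\delta^{3/2}$. Finally, $\hat{\mathbb E}[\langle ac\rangle/D]=1-G_g\le2$ by (1). Thus
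$$
p_f\le F_f\le\beta+2(\gamma+q\delta^{3/2})+2\delta^{3/2}=O(\beta).
$$

Both $t_f$ and $t_g$ are $O(\beta)$, and hence at most $t_+$. $\blacksquare$

A complementary bound prevents an edge from being too short.

**Lemma 4.** *Suppose $G_e\ge-1$. Suppose also that, with frequency at least $p_e^*/4$, the edge $e$ is mutated and both its branches have error at most $\delta^{3/2}$. Then $t_e\ge t_-$.*

*Proof.* On these samples $\sum_iM_{u|v}(i)M_{v|u}(i)\le2\delta^{3/2}$, so $1+\theta_eZ_e\le q(t_e+2\delta^{3/2})$. By (2),
$$
2\ge\frac{\mu/4}{q(t_e+2\delta^{3/2})}.
$$
Hence $t_e\ge\mu/(8q)-2\delta^{3/2}\ge t_-$. $\blacksquare$

### 2.5 Locating the Stationary Points

**Theorem 5.** *In either regime, with probability at least $1-\eta$, every nearly stationary point lies in $B$. This holds simultaneously for all $\lambda\in[0,1/2]$.*

*Proof.* We prove the following statement by induction on the size of a branch:

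> All its edges have $t\le t_+$, and those not incident to its root have $t\ge\delta^A$.

By Lemma 1, such a branch is accurate. Every edge lies inside some branch, so the statement gives $t_e\le t_+$ for all $e$. Lemma 4 and (T2) then give $t_e\ge t_-$, as required.

The statement is empty for a leaf. Consider $T_{u|v}$ with $u$ internal, in the notation of Lemma 3. Its two sub-branches are accurate by induction, so $t_f,t_g\le t_+$. In regime (a) the lower bounds hold because $\tau\ge\delta^A$, and the induction is complete.

In regime (b), Lemma 1 already shows that $T_{u|v}$ is accurate. It remains to bound its second-level edges from below. By symmetry, consider $f'=u_1w$, with sibling edge $f''=u_1w'$. Let $\mathcal E(\theta)$ be the set of samples in which

* $T_{w|u_1}$, $T_{w'|u_1}$ and $T_{u_2|u}$ are clean;
* $f$, $g$ and $f''$ are unmutated;
* $c(\sigma_u)\ge1/10$.

**Claim 1.** The set $\mathcal E(\theta)$ has frequency at least $1/2$.

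If $T_{u|v}$ is clean and $c(\sigma_u)<1/10$, then
$$
1+\theta_eZ_e=\sum_iM_{u|v}(i)c(i)\le\tfrac1{10}+q\delta^{3/2}\le\tfrac18 .
$$
By (2) and $G_e\ge-1$, such samples have frequency at most $1/4$. The remaining exclusions have total frequency at most $\beta$.

**Claim 2.** On $\mathcal E(\theta)$, both branches of $f'$ have error at most $\delta^{3/2}$.

The branch $T_{w|u_1}$ is clean and accurate. For the other branch, consider any posterior $M$ with error $O(t_+)$, sent across an unmutated edge with $t\le t_+$. The resulting vector $1-\theta+\theta qM$ is at least one at the true state and $O(t_+)$ elsewhere.

This applies to $b$. Since $M_{u|u_1}\propto bc$ and $c(\sigma_u)\ge1/10$, we obtain $r_{u|u_1}=O(t_+)$. It therefore also applies to both vectors arriving at $u_1$ along $f$ and $f''$. Their product gives $r_{u_1|w}=O(t_+^2)\le\delta^{3/2}$.

**Claim 3.** With probability at least $1-\eta/2$, the following holds for all $\theta$ and all choices of $v,u,u_1,w$. If $\mathcal E(\theta)$ has frequency at least $1/2$, then the samples in $\mathcal E(\theta)$ with $f'$ mutated have frequency at least $p^*_{f'}/4$.

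The model is invariant under a common shift of all states. Thus $c(\sigma_u)$ depends only on the increments on $e$ and in $T_{v|u}$. Membership in $\mathcal E(\theta)$ is therefore independent of the increment on $f'$, which proves the claim for $m=\infty$.

For finite $m$, condition on all the other increments. After clearing its positive denominator, the condition $c(\sigma_u)\ge1/10$ is a polynomial inequality in $\theta$ of degree at most $|E|$. We use Warren's bound in the form given by Goldberg and Jerrum (1995): for $m\ge k$, any $m$ real polynomials of degree at most $d$ in $k$ variables realize at most $(22dm/k)^k$ sign patterns. So at most $(22m)^{2n}$ different sets $\mathcal E(\theta)$ occur.

For each such set of size at least $m/2$, a Chernoff bound gives failure probability at most $\exp(-m\mu/16)$. There are $O(n)$ choices of nodes, and the sample size in regime (b) covers the union bound.

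The three claims and Lemma 4 give $t_{f'}\ge t_-\ge\delta^A$, completing the induction. $\blacksquare$

All subsequent statements hold on this event of probability at least $1-\eta$, which includes (T1)–(T4).

### 2.6 Uniqueness from the Posterior Covariance Matrix

Inside $B$, the equations for different edges interact only weakly. We show this by combining contour estimates with the disagreement argument of van den Berg (1993).

**Lemma 6.** *For every $\theta\in B$ and every edge $e$,*
$$
\sum_f\Bigl|\frac{\partial F_e}{\partial x_f}\Bigr|\le\kappa\mu,\qquad \hat{\mathbb E}\,|\pi_e-\chi_e(\sigma)|\le\kappa\mu .
$$

*Proof.* Fix a sample and draw $z,z'$ independently from the posterior. Let $W$ be the set of nodes that are wrong in at least one copy. Let $U(u)$ be the component of $u$ in $W$, empty if $u\notin W$, and let $w_u$ be its expected size.

For $e=uv$, exchange the two copies on $U_e=U(u)\cup U(v)$. The copies agree at all outside neighbors of $U_e$, so this is a measure-preserving involution that fixes $U_e$. It negates $\chi_e(z)-\chi_e(z')$. If $f$ does not touch $U_e$, it preserves $\chi_f(z)-\chi_f(z')$. The expected product of these two differences is twice the covariance. Therefore
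$$
2|\operatorname{Cov}(\chi_e,\chi_f)|\le\Pr(f\text{ touches }U_e).
$$
Summing over $f$ bounds the absolute covariances by $\frac32(w_u+w_v)$. Also $|\pi_e-\chi_e(\sigma)|\le w_u+w_v$. By (3), it suffices to prove $\hat{\mathbb E}w_u\le\kappa\mu/3$.

Crowded values of $U(u)$ contribute at most $K_u$ to $w_u$. Consider a value $U$ that is not crowded, has size $j$, and is touched by $k$ mutated edges. Reset both copies to $\sigma$ on $U$, a map that is at most $q^{2j}$-to-one. The set has $j+2$ boundary edges, and each unmutated one changes state in at least one copy. As in Lemma 1,
$$
\Pr(U(u)=U)\le q^{2j}\,t_+^{\,j+2-k}\,t_-^{-2k}. \tag{6}
$$
There are three cases.

* If $k=0$, the total contribution is at most $\sum_jj(9q^2)^jt_+^{j+2}=O(\delta^{2.7})$.
* If $2\le k<j/10$, then $j>20$ and (6) is at most $q^{2j}\delta^{j/2}$. The total contribution is $O(\delta^{10})$.
* If $k=1$, reset the wrong components of each copy separately. A component $S$ gives a weight ratio of at most $t_+^{|S|+1}/t_-\le(t_+^2/t_-)^{|S|}\le\delta^{0.6|S|}$. The components of the two copies cover $U$, so $\Pr(U(u)=U)\le q^{2j}\delta^{0.6j}$. By (T1), this case occurs for a given $U$ with frequency at most $6j\delta$. Its total contribution to $\hat{\mathbb E}w_u$ is $O(\delta^{1.6})$.

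By (T3), $\hat{\mathbb E}w_u\le\kappa\mu/6+O(\delta^{1.6})\le\kappa\mu/3$. $\blacksquare$

An *update* of $e$ maximizes $\ell_\lambda$ over $\theta_e\ge0$ subject to $t_e\ge\tau$, with the other coordinates fixed. A *sweep* updates every edge once, in a fixed order.

**Lemma 7.** *Let $s_0=1/(16C_1)$. If $\delta^A\le t_f\le s_0$ for all $f\ne e$, then an update of $e$ gives $t_e\le t_+$. If moreover $t_f\le t_+$ for all $f\ne e$, it also gives $t_e\ge t_-$.*

*Proof.* For the upper bound, we may assume that the new value satisfies $t_e>\tau$. Then $\partial\ell/\partial\theta_e\le0$, so $p_e\le F_e$ by (3).

Suppose $e$ is unmutated and both its branches are clean. By Lemma 1 their errors are at most $1/16$, so independent draws from their posteriors differ with probability at most $1/8$. Hence $\pi_e\le t_e/7\le p_e/2$. It follows that $p_e\le p_e/2+\beta$, and $t_e\le4\beta\le t_+$.

In particular $\theta_e>0$, so optimality gives $G_e\ge-\lambda$. Under the additional assumption both branches are accurate. Lemma 4 and (T2) then give the lower bound. $\blacksquare$

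**Theorem 8.** *In either regime and for every $\lambda\in[0,1/2]$, the function $\ell_\lambda$ has exactly one stationary point $\hat\theta_\lambda$ in $\Theta_\tau$, and this point is its global maximizer. A sweep maps $B$ into itself and contracts the distance $\|x-x'\|_\infty$ by a factor of at least three.*

*Proof.* By Lemma 7, updates preserve $B$. Since $t_->\tau$, equation (4) shows that an updated point satisfies
$$
\phi(x_e)=F_e(x),\qquad \phi(x_e):=p_e+\lambda h_e. \tag{7}
$$
The function $h_e$ increases with $x_e$. On $B$ we therefore have
$$
\phi'\ge p_e(1-p_e)\ge t_-/4\ge3\kappa\mu .
$$
Let $x,x'$ be two points of $B$ satisfying (7) at $e$. Integrating the bound of Lemma 6 along the segment between them gives $3|x_e-x_e'|\le\|x-x'\|_\infty$. Hence
$$
|x_e-x'_e|\le\tfrac13\max_{f\ne e}|x_f-x'_f| .
$$
So updates in $B$ are unique and a sweep is a contraction, with a unique fixed point. By concavity in each $\theta_e$, its fixed points are exactly the stationary points in $B$. Theorem 5 excludes stationary points elsewhere.

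For $\lambda>0$, the objective tends to $-\infty$ as any $\theta_e\to0$. Its maximum is thus attained in $\Theta_\tau$, necessarily at $\hat\theta_\lambda$. As $\lambda\to0$, every limit point of $\hat\theta_\lambda\in B$ solves (7) with $\lambda=0$, and so equals $\hat\theta_0$. Passing to the limit in $\ell_\lambda(\hat\theta_\lambda)\ge\ell_\lambda(\theta)$ shows that $\hat\theta_0$ maximizes $\ell$. $\blacksquare$

Positivity of the correlations is necessary for uniqueness, since the gradient of $\ell$ vanishes at $\theta=0$. Even so, the faces $\theta_e=0$ carry no separate peak: on the closed box $\{\theta\in[0,1]^E:t_e\ge\tau\}$, every set $\{\ell>y\}$ is connected. To see this, suppose there were two components. For small $\lambda>0$, each would contain a point with $\ell_\lambda>y$. Since $\ell_\lambda\le\ell$, each would then contain a local maximizer of $\ell_\lambda$, contradicting Theorem 8.

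## 3 Methods for Finding the Maximizer

We now show that coordinate ascent reaches $B$, after which Theorem 8 gives geometric convergence. Write $\hat x$ for the vector $x$ corresponding to $\hat\theta_\lambda$.

### 3.1 Coordinate Ascent on Finite Samples

**Theorem 9.** *In regime (a), coordinate ascent satisfies $\|x-\hat x\|_\infty\le3^{-k}\log(1/\delta)$ after $N_0+k$ sweeps in each of the following cases.*

1. *For $\lambda\in[0,1/2]$ and any start with $\tau\le t_e\le s_0$ for all $e$, one may take $N_0=2$.*
2. *For $\lambda\in(0,1/2]$ and any start in $\Theta_\tau$, one may take $N_0=O\bigl(n^2\lambda^{-3}\tau^{-4}\log(1/\tau)\bigr)$.*

*Proof.* The diameter of $B$ in the coordinates $x$ is at most $\log(1/\delta)$, so it suffices to enter $B$ within $N_0$ sweeps. In the first case, Lemma 7 gives all upper bounds after one sweep and all lower bounds after two.

In the second case, (2) gives $G_e\ge-\theta_e/(1-\theta_e)$. An update ends with $G_e=-\lambda$ or $t_e=\tau$, and either implies $\theta_e\ge\lambda/2$. Every leaf pattern has probability at least $(\tau/q)^n$. After the first sweep, therefore,
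$$
-n\bigl(\log(q/\tau)+2\bigr)\le\ell_\lambda\le0. \tag{8}
$$

The objective is $\lambda$-strongly concave in each $\theta_e$. A sweep that gains $\Gamma$ thus has displacement
$$
\|\Delta\theta\|_2^2\le2\Gamma/\lambda,\qquad \|\Delta\theta\|_1\le2\sqrt{n\Gamma/\lambda}.
$$
Covariances of indicators are at most $1/4$ in absolute value, and $h_e\ge\tau$. So (3) and (4) give $|\partial G_e/\partial\theta_f|\le q/(4\tau^2)$ for $f\ne e$.

Suppose $\Gamma\le\lambda^3\tau^4/(4q^2n)$. Then $G_e$ changes by at most $\lambda/4$ between the update of $e$ and the end of the sweep. The final point is nearly stationary and lies in $B$ by Theorem 5. By (8), a sweep with such a small gain occurs within the stated number of sweeps. $\blacksquare$

### 3.2 The Unconstrained Two-State Algorithm

For two states and infinite data, neither a penalty nor a minimum length is needed.

**Theorem 10.** *Let $q=2$, $m=\infty$ and $\lambda=\tau=0$. From every start in $(0,1)^E$, coordinate ascent converges to $\theta^*$. The same holds if each update maximizes over $[-1,1]$.*

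*Proof.* Every leaf pattern has positive true probability. Since $\ell$ never decreases, every pattern also has positive probability at each iterate.

Label the states $\pm1$. For $e=uv$, let $f_u$ and $f_v$ be the posterior means computed from its two branches, so that $Z_e=f_uf_v$. Posterior means obey the recursion $(y_1+y_2)/(1+y_1y_2)$, where each $y_k$ is a child's mean multiplied by its edge correlation. While all correlations are positive, $f_u$ is therefore odd, nondecreasing in each leaf, and not identically zero.

The covariance of conditionally independent predictions factors through their class-conditional means, as used by Parisi et al. (2014) and Ahsen et al. (2018). Here this reads
$$
\mathbb EZ_e=\theta_e^*\Delta_u\Delta_v,\qquad \Delta_u=\tfrac12\bigl(\mathbb E[f_u\mid\sigma_u=1]-\mathbb E[f_u\mid\sigma_u=-1]\bigr).
$$
Couple the two conditional laws by using the same copying decisions and redrawn states. The leaves under $\sigma_u=1$ then dominate those under $\sigma_u=-1$. If every edge copies, the two values of $f_u$ differ by $2\|f_u\|_\infty$. With $\rho=\prod_f\theta_f^*>0$, we conclude that $\mathbb EZ_e\ge\rho\|Z_e\|_\infty>0$.

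For $0\le\theta_e<1$,
$$
\frac{\partial\ell}{\partial\theta_e}=\mathbb EZ_e-\theta_e\,\mathbb E\frac{Z_e^2}{1+\theta_eZ_e}\ge\|Z_e\|_\infty\Bigl(\rho-\frac{\theta_e}{1-\theta_e}\Bigr).
$$
By concavity, every update returns $\theta_e\ge\rho/2$, over either interval.

After one sweep, the iterates stay in the compact set
$$
\{\theta\in[\rho/2,1]^E:\ \ell(\theta)\ge\ell(\theta^{(0)})\}.
$$
On this set the gradient is continuous, and $-\partial^2\ell/\partial\theta_e^2\ge\mathbb EZ_e^2/4$ is bounded away from zero. The gains are summable, so the steps tend to zero. Every limit point consequently satisfies the optimality condition in every coordinate. By Theorem 8 it is the unique stationary point, which is the population maximizer $\theta^*$. $\blacksquare$

## 4 Estimation of the Branch Lengths

The maximizer estimates all branches simultaneously to small relative error.

**Theorem 11.** *In either regime, with $\varepsilon$ as in (T4),*
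$$
\max_e\bigl|\log(\hat t_e/t_e^*)\bigr|\le25(\varepsilon+3\lambda)=O\Bigl(\sqrt{\frac{\log(n/\eta)}{m\mu}}+\lambda\Bigr).
$$

*Proof.* On $B$ we have $h_e\le3p_e$. Lemma 6 and (T2) give $F_e\ge p_e^*/4$, so (7) implies $\hat p_e\ge p_e^*/10$. Thus $\phi'\ge p_e^*/20$ between $x_e^*$ and $\hat x_e$. By (7), Lemma 6 and (T4),
$$
\frac{p_e^*}{20}|\hat x_e-x_e^*|\le|F_e(\hat x)-p_e^*-\lambda h_e^*|\le\kappa\mu\|\hat x-x^*\|_\infty+(\varepsilon+3\lambda)p_e^* .
$$
Choose an edge attaining the norm, and use $\mu\le p_e^*$ and $\kappa\le1/240$. $\blacksquare$

Taking $\lambda=1/m$, for example, gives convergence from every start in regime (a) without changing the order of the error. We can also answer the question about curvature in its original coordinates.

**Corollary 12.** *Fix $0<c_1\le1\le c_2$ and suppose $c_1\delta\le p_e^*\le\delta$ for all $e$. For sufficiently small $\delta$ and $m\ge C\delta^{-1}\log(n/\eta)$, the following holds with probability at least $1-\eta$. Throughout the box $c_1\delta\le p_e\le c_2\delta$, all eigenvalues of $-\nabla_\theta^2\ell$ are $\Theta(1/\delta)$. The constants depend only on $q,c_1,c_2$.*

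*Proof.* Take $\mu=c_1\delta$. The box lies in $B$, and $|dx_e/d\theta_e|=\Theta(1/\delta)$ on it. By (3) and Lemma 6, the absolute off-diagonal entries in a row of the Hessian sum to at most $C'\kappa/\delta$, with $C'$ independent of $\kappa$.

Since $P_\theta$ is affine in $\theta_e$,
$$
-\frac{\partial^2\ell}{\partial\theta_e^2}=\Bigl(\frac{dx_e}{d\theta_e}\Bigr)^2\,\hat{\mathbb E}(\pi_e-p_e)^2 .
$$
The last average is at most $F_e+p_e^2\le4\delta$. On a sample in which $e$ is mutated, $(\pi_e-p_e)^2\ge1-2p_e-2|\pi_e-1|$. By (T2) and Lemma 6, the average is therefore at least
$$
\tfrac12p_e^*(1-2p_e)-2\kappa\mu\ge\mu/4 .
$$
Choose $\kappa$ small enough and apply Gershgorin's theorem. $\blacksquare$

When all $p_e^*$ equal $\delta$, order $\delta^{-1}\log n$ samples are needed merely for every edge to mutate once with high probability.

## 5 Conclusions

We showed that, at low mutation rates, the branch-length likelihood of a binary latent tree has a single peak. This extends the local analysis of Clancy, Lyu and Roch to all positive edge correlations and to any fixed number of states. It also proves their conjectured logarithmic sample bound. The warm start is unnecessary for their algorithm in the population limit. It is also unnecessary with logarithmically many samples once a minimum branch length and a weak penalty are used.

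Our threshold $\delta_0$ is independent of the tree but very small, and we have not optimized it. We also require $\min_ep_e^*\ge\delta^{1.1}$. For the unpenalized empirical likelihood, we proved uniqueness of the positive stationary point and convergence from a fixed box, but we have not ruled out stalling on a face $\theta_e=0$ from other starts. It remains open whether uniqueness holds from logarithmically many samples without a minimum branch length, and how far it extends toward the Kesten–Stigum threshold.
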